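\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\K}{\mathcal{K}}
\newcommand{\srg}{\operatorname{SRG}}
\newcommand{\hsrg}{\operatorname{SRG}_e}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\fbk}{f_{\mathrm{BK}}}
\renewcommand{\Re}{\operatorname{Re}}

\title[SRGs of nonlinear systems from their linearisations]{Scaled Relative Graphs of Smooth Nonlinear State-Space Systems from Their Linearisations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Scaled Relative Graph (SRG) of a linear system can be constructed exactly, but for nonlinear dynamics one usually has only outer bounds. We determine the closure of the SRG exactly for square, time-invariant state-space models with continuous and bounded Jacobians. If the model is incrementally detectable, its closed hard SRG is the closure of the union of the hard SRGs of its linearisations along trajectories. It is also an intersection of annuli whose radii are gains of these linearisations. If in addition the model is incrementally stabilisable by state feedback, the same holds for the soft SRG, which is then given by the frequency responses along periodic trajectories. The model may be unstable and non-minimum phase. The key step is a sharp result on dissipativity. For a nonsingular indefinite quadratic supply rate and models with $m$ inputs, the differential inequality always implies the incremental one if and only if the supply rate has at most $m$ positive eigenvalues. We also give sufficient matrix inequality tests and, for a class of Lur'e systems, a finite construction with an a priori error bound.
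\end{abstract}

\maketitle

\section{Introduction}

The Scaled Relative Graph (SRG) records the incremental gain and phase of an operator as a subset of the complex plane. It originates in the work of Ryu, Hannah and Yin on optimisation algorithms \cite{RHY}, and Chaffey, Forni and Sepulchre developed it into a nonlinear counterpart of the Nyquist diagram \cite{CFS}. Two versions are now in use. The soft SRG is built from finite-energy trajectories and the hard SRG from truncated ones. Both give graphical tests for feedback stability \cite{CKS,CKS2}.

These tests are only as sharp as the available description of the SRG. For linear operators that description is exact. Pates showed that the SRG of a bounded operator becomes convex under the Beltrami-Klein mapping \cite{Pates}. Nauta and Pates extended this to closed operators, and recovered the closure of the SRG from the maximum and minimum gains of $\T-\alpha\mathbf I$, $\alpha\in\R$ \cite{NP}. For linear time-invariant (LTI) systems they expressed these gains through frequency domain formulas and the Bounded Real Lemma. Related constructions appear in \cite{KBTD,NP2}. For nonlinear dynamical systems, which are the main reason for using the SRG, the available methods give outer bounds, obtained from interconnection rules \cite{CFS,KTD} or from dissipativity \cite{dG}.

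It is natural to try to reduce the nonlinear problem to the linear one by linearising along trajectories. For the maximum gain this is classical, and follows from the mean value theorem \cite{FS}. More generally, differential dissipativity \cite{FoS} is known to imply incremental dissipativity when the quadratic supply rate is concave in the output; other supply rates are left open in \cite{VKHT}. A bound on the minimum gain has exactly the wrong curvature, and it is these bounds that produce the holes and indentations of an SRG. The obstruction is real. Section~\ref{sec:limits} gives a smooth, causal, time-varying operator whose linearisations are all isometries, but whose minimum incremental gain is zero.

We show that the reduction is nevertheless exact for time-invariant state-space models with continuous and bounded Jacobians. In Section~\ref{sec:main} we first identify the nonsingular supply rates for which differential inequalities imply incremental ones (Theorem~\ref{thm:inertia}). We then prove the main result, Theorem~\ref{thm:main}: the closed SRG of a square model is the closure of the union of the SRGs of its linearisations, and it is hyperbolically convex. The hard SRG requires an incremental form of detectability, and the soft SRG requires stabilisability as well. Section~\ref{sec:comp} turns to computation. Under both assumptions, Theorem~\ref{thm:freq} gives a frequency domain formula for the soft SRG, and Theorem~\ref{thm:hard} obtains the hard SRG from it by a single LTI calculation. Theorem~\ref{thm:lmi} gives matrix inequality tests for inner and outer circles alike, and Theorem~\ref{thm:lure} gives a finite construction with an error bound for a class of Lur'e systems. Section~\ref{sec:ex} contains examples.

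The proofs borrow three ideas. Convexity is obtained by concatenating trajectories, as in the work of Megretski and Treil on the S-procedure \cite{MT}. Unstable systems are handled through a stable parametrisation of their graph, as in \cite{GS,NP}. Local information is made global with the Hadamard--L\'evy theorem, in the spirit of the fact that a complete space-like hypersurface of Minkowski space is an entire graph (see \cite{CY}). That theorem cannot be applied on $\Lt$, where the linearisations of a non-minimum phase system are not surjective. We apply it on spaces of periodic signals instead.

\section{Preliminaries}

\subsection{Basic notation}
Closures of SRGs are taken in the extended complex plane with the chordal metric. The Euclidean norm is $|\cdot|$. The space of square integrable signals on $[0,\infty)$ is $\Lt$, with norm $\|\cdot\|$. The corresponding norm on an interval $I$ is $\|\cdot\|_I$, and $\|\cdot\|_\tau=\|\cdot\|_{[0,\tau]}$. Signals are real unless stated otherwise. The letter $c$ denotes positive constants that may change from line to line, but never depend on the trajectory.

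We use the Hadamard--L\'evy theorem in the following form \cite{Pl}: \emph{a $C^1$ map between Banach spaces whose derivative is everywhere invertible, with uniformly bounded inverse, is a $C^1$ diffeomorphism.}

\subsection{Notation for nonlinear systems}
We consider systems
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x,u),\qquad x\in\R^n,\ u\in\R^m,\ y\in\R^{m'}.
\end{equation}
\emph{Throughout the paper $f$ and $h$ are $C^1$, have bounded derivatives, and vanish at the origin.} Whenever SRGs are discussed the system is square, meaning that $m'=m$. A \emph{trajectory} is a solution on $[0,\infty)$ with a locally square integrable input, and we write $w=(u,y)$. The difference of two trajectories is denoted by $\Delta$. A \emph{variation} along a trajectory is a solution of
\begin{equation}\label{eq:var}
\delta\dot x=A\,\delta x+B\,\delta u,\qquad \delta y=C\,\delta x+D\,\delta u,
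\end{equation}
where $A,B,C,D$ are the Jacobians $f_x,f_u,h_x,h_u$ at $(x(t),u(t))$.

A trajectory starts \emph{at rest} if $x(0)=0$, and has \emph{finite energy} if also $w\in\Lt$. A variation starts at rest if $x(0)=\delta x(0)=0$, and has finite energy if also $w,\delta w\in\Lt$. Trajectories starting at rest define the operator $\T:u\mapsto y$. Variations starting at rest define its \emph{linearisations} $\T'_u:\delta u\mapsto\delta y$.

A \emph{periodic trajectory} is one in which $x$ and $u$ have a common period $\tau$ and $u$ is continuous. A \emph{variation of frequency $\omega$} along it is a complex solution of \eqref{eq:var} with
\[
(\delta x,\delta u)(t+\tau)=e^{i\omega\tau}(\delta x,\delta u)(t).
\]
A real variation of frequency zero is called \emph{periodic}. Integrals of such signals are taken over one period.

\begin{definition}\label{def:sd}
The system is \emph{detectable} if any two trajectories satisfy
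\begin{equation}\label{eq:det}
\|\Delta x\|_\tau\le c\,\bigl(|\Delta x(0)|+\|\Delta w\|_\tau\bigr)\quad\text{for all }\tau>0.
\end{equation}
It is \emph{stabilisable} if there are $\lambda>0$ and a $C^1$ map $k$, with bounded derivative and $k(0)=0$, with the following property. After the substitution $u=k(x)+v$, every variation with $\delta v=0$, along any trajectory, satisfies $|\delta x(t)|\le ce^{-\lambda t}|\delta x(0)|$.
\end{definition}

For LTI systems these are the usual notions. Uniformly contracting systems have both properties, with $k=0$. So do many unstable systems, such as the inverted pendulum $\ddot y=\sin y+u$. The next two lemmas collect standard facts.

\begin{lemma}\label{lem:cont}
On a bounded interval, $x$ and $\delta x$ in the uniform norm, and $w$ and $\delta w$ in the $\Lt$ norm, depend continuously on the initial states and on $u,\delta u\in\Lt$. Difference quotients of trajectories converge to variations in the same norms. For continuous inputs, $(x(0),u)\mapsto(x,w)$ is $C^1$ in the uniform norm.
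\end{lemma}

\begin{proof}
The claims for $x$ and $w$ follow from Gronwall's inequality. Along a convergent sequence of trajectories the Jacobians are bounded and converge in measure, so their products with a fixed $\Lt$ signal converge in $\Lt$. Gronwall's inequality then gives the claims for variations. Difference quotients satisfy \eqref{eq:var} with the Jacobians averaged along a chord, and the same argument applies. The last claim is the differentiable dependence of a differential equation on a parameter.
\end{proof}

Lemma~\ref{lem:cont} applies equally when $v$ is used as the input.

\begin{lemma}\label{lem:basic}
\textup{(a)} If the system is detectable, then \eqref{eq:det} holds for variations. Moreover $x(t)\to0$ and $\delta x(t)\to0$ for finite-energy trajectories and variations.

\textup{(b)} If the system is stabilisable, then for $s\le t$
\begin{align}
|\delta x(t)|&\le ce^{-\lambda(t-s)}|\delta x(s)|+c\int_s^te^{-\lambda(t-r)}|\delta v(r)|\,dr,\label{eq:iss}\\
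\|\delta w\|_{[s,t]}&\le c\,\bigl(|\delta x(s)|+\|\delta v\|_{[s,t]}\bigr).\label{eq:tail}
\end{align}
The same estimates hold for differences of trajectories, and for trajectories themselves. Every continuous $\tau$-periodic $v$ generates exactly one $\tau$-periodic trajectory. This trajectory is a $C^1$ function of $v$ in the uniform norm, and its derivative is given by the periodic variations.

\textup{(c)} Suppose that the system has both properties. A trajectory starting at rest has finite energy exactly when $v\in\Lt$, and a variation starting at rest has finite energy exactly when $v,\delta v\in\Lt$. Periodic variations satisfy $\|\delta v\|_\tau\le c\|\delta w\|_\tau$.
\end{lemma}

\begin{proof}
(a) Pass to the limit in difference quotients. In the finite-energy case the state and its derivative are in $\Lt$, so the state tends to zero.

(b) Time invariance and variation of constants give \eqref{eq:iss}, and Young's inequality gives \eqref{eq:tail}. Integrating along a segment of data $(x(s),v)$ gives the estimates for differences, one of whose terms may be the zero trajectory. A sufficiently high iterate of the period map is therefore a contraction, so the period map has a unique fixed point. The powers of the monodromy matrix tend to zero, so the implicit function theorem applies at this point.

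(c) The first claim follows from \eqref{eq:det}, \eqref{eq:tail} and $v=u-k(x)$. For the second, apply \eqref{eq:det} to the variation over $N$ periods and let $N\to\infty$. This gives $\|\delta x\|_\tau\le c\|\delta w\|_\tau$, and $\delta v=\delta u-k'(x)\delta x$.
\end{proof}

\subsection{Scaled Relative Graphs}
A nonzero pair $w=(u,y)$ of square integrable signals on an interval determines the points
\[
z(w)=\frac{\|y\|}{\|u\|}\exp\bigl(\pm i\angle(u,y)\bigr),\qquad \cos\angle(u,y)=\frac{\Re\langle u,y\rangle}{\|u\|\|y\|},
\]
with $z(w)=0$ if $y=0$ and $z(w)=\infty$ if $u=0$. The \emph{soft} SRG, written $\srg(\T)$, consists of the points $z(\Delta w)$ for pairs of finite-energy trajectories. The \emph{hard} SRG, written $\hsrg(\T)$, consists of the points $z(\Delta w|_{[0,\tau]})$ for all $\tau>0$ and all pairs of trajectories starting at rest. The SRGs of $\T'_u$ are defined in the same way, with $\delta w$ in place of $\Delta w$.

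\subsection{Beltrami-Klein mapping}
The mapping $\fbk(z)=(\bar z-i)(z-i)/(1+|z|^2)$ identifies conjugate points, and is a homeomorphism from the closed extended upper half-plane onto the closed unit disc. A conjugate-symmetric set is \emph{hyperbolically convex} if its image is convex. We write
\[
\pi(w)=\fbk(z(w))=\frac{\|y\|^2-\|u\|^2-2i\Re\langle u,y\rangle}{\|u\|^2+\|y\|^2}.
\]
This is a linear function of the normalised Gram matrix $\Gamma(w)=\|w\|^{-2}\Re\int ww^*\,dt$.

To a point $\zeta=-e^{2i\theta}$ on the unit circle we attach the coordinates
\begin{equation}\label{eq:rot}
a=y\cos\theta-u\sin\theta,\qquad b=y\sin\theta+u\cos\theta .
\end{equation}
Direct calculation gives
\begin{equation}\label{eq:support}
\Re\bigl(\bar\zeta\pi(w)\bigr)=\frac{\|b\|^2-\|a\|^2}{\|a\|^2+\|b\|^2}.
\end{equation}
This has two consequences. First, $|\pi(w)-\pi(\tilde w)|\le4\|w-\tilde w\|/\|w\|$. Second, if a real affine function $\ell$ takes both strict signs on the disc, then for real $w$
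\begin{equation}\label{eq:affine}
\ell(\pi(w))\,\|w\|^2=\int w^\top Jw\,dt,
\end{equation}
where $J$ has $m$ positive and $m$ negative eigenvalues.

We work with four compact subsets of the disc:
\begin{align*}
S&=\cl\fbk(\srg(\T)),& S'&=\cl\bigcup_{u,\T u\in\Lt}\fbk(\srg(\T'_u)),\\
H&=\cl\fbk(\hsrg(\T)),& H'&=\cl\bigcup_{u}\fbk(\hsrg(\T'_u)).
\end{align*}
The set $S'$ is nonempty even for unstable systems. Indeed, along the zero trajectory the requirement $\delta x(1)=0$ imposes only $n$ linear conditions on $\delta u|_{[0,1]}$, so there are nonzero variations of compact support.

\section{Linearisation-based characterisation of the SRG}\label{sec:main}

By \eqref{eq:affine}, a circle centred on the real axis bounds an SRG exactly when a quadratic inequality holds. We first determine which quadratic inequalities pass from variations to differences of trajectories, and then use this to characterise the SRG.

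\subsection{From differential to incremental inequalities}
In this subsection the system need not be square. For a symmetric matrix $J$ of size $m+m'$, put
\[
[w]_\tau=\int_0^\tau w^\top Jw\,dt,\qquad 0<\tau\le\infty .
\]
If $J$ is nonsingular, an invertible linear change of coordinates $w\mapsto(a,b)$ gives $w^\top Jw=|a|^2-|b|^2$. The dimension of $a$ is the number of positive eigenvalues of $J$. The following lemma shows that $a$ can serve as an input.

\begin{lemma}\label{lem:inv}
Let $J$ be nonsingular with at most $m$ positive eigenvalues, and fix $\tau<\infty$. Consider one of the following families.
\begin{enumerate}
\item[(A)] Trajectories and variations starting at rest, with input $u$ in $X=C([0,\tau],\R^m)$ and $\delta u\in X$.
\item[(B)] Periodic trajectories and variations of a stabilisable and detectable system, with input $v$ in the space $X$ of continuous $\tau$-periodic signals and $\delta v\in X$.
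\end{enumerate}
Suppose that $[\delta w]_\tau\ge0$ for all variations in the family. Then the map from the input to $a$ is a diffeomorphism of $X$, and $[\Delta w]_\tau\ge0$ for any two trajectories in the family.
\end{lemma}

\begin{proof}
Call the input $v$ in both cases, and allow constants to depend on $\tau$ and $J$. The hypothesis reads $\|\delta b\|_\tau\le\|\delta a\|_\tau$. Hence
\begin{equation}\label{eq:below}
\|\delta v\|_\tau\le c\|\delta w\|_\tau\le c\|\delta a\|_\tau ,
\end{equation}
where the first inequality is trivial in case (A) and is Lemma~\ref{lem:basic}(c) in case (B). We also have
\begin{equation}\label{eq:split}
\delta a=E\,\delta v+F\,\delta x,\qquad \sup|\delta x|\le c\int_0^\tau|\delta v|\,dt,
\end{equation}
with continuous and uniformly bounded matrices $E(t)$ and $F(t)$. The estimate comes from Gronwall's inequality in case (A), and from \eqref{eq:iss} over many periods in case (B).

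Take $\delta v=\chi_je$, where $e\in\R^m$ and the scalar pulses $\chi_j$ have unit $\Lt$ norm and supports shrinking to a point $t_0$. Then $\int|\chi_j|\,dt\to0$, so \eqref{eq:below} and \eqref{eq:split} give $|e|\le c|E(t_0)e|$. Since $a$ has at most $m$ components, $E$ is square and $|E^{-1}|\le c$.

The map $\delta v\mapsto F\delta x$ is compact on $X$ by the Arzel\`a--Ascoli theorem. Thus $\delta v\mapsto\delta a$ is a compact perturbation of an invertible operator. It is injective by \eqref{eq:below}, and so it is invertible. Furthermore
\[
\sup|\delta v|\le c\,(\sup|\delta a|+\|\delta v\|_\tau)\le c\sup|\delta a| .
\]
By the Hadamard--L\'evy theorem, $v\mapsto a$ is a diffeomorphism of $X$.

Given two trajectories, join their $a$-components by a segment and lift it to a $C^1$ path of trajectories, indexed by $\sigma\in[0,1]$. The variations tangent to this path satisfy $\delta a_\sigma=\Delta a$. Therefore
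\[
\|\Delta b\|_\tau\le\int_0^1\|\delta b_\sigma\|_\tau\,d\sigma\le\|\Delta a\|_\tau .\qedhere
\]
\end{proof}

In case (B) the inverse map need not be causal, which is why unstable zero dynamics cause no difficulty. To use this case we must pass between periodic and finite-energy signals.

\begin{lemma}\label{lem:per}
Let the system be stabilisable and detectable.

\textup{(a)} For two distinct finite-energy trajectories, $\Gamma(\Delta w)$ is a limit of Gram matrices of differences of periodic trajectories with a common period. For a finite-energy variation with $\delta w\ne0$, $\Gamma(\delta w)$ is a limit of Gram matrices of periodic variations.

\textup{(b)} For a variation of frequency $\omega$ with $\delta w\ne0$, $\Gamma(\delta w)$ is a limit of Gram matrices of complex finite-energy variations. These can be taken real if the given variation is real.
\end{lemma}

\begin{proof}
(a) Take a finite-energy trajectory and a finite-energy variation along it. Choose continuous $v_j\to v$ and $\delta v_j\to\delta v$ in $\Lt$, with compact support in $(0,\infty)$, and repeat them with period $\tau_j$. By \eqref{eq:iss} we can let $\tau_j\to\infty$ so fast that the periodic solutions have $x_j(0)\to0$ and $\delta x_j(0)\to0$.

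By Lemma~\ref{lem:cont}, $\delta w_j\to\delta w$ on every interval $[0,\tau]$. By \eqref{eq:tail},
\[
\limsup_{j\to\infty}\|\delta w_j\|_{[\tau,\tau_j]}\le c\,\bigl(|\delta x(\tau)|+\|\delta v\|_{[\tau,\infty)}\bigr),
\]
and the right-hand side tends to zero as $\tau\to\infty$. Hence $\|\delta w_j-\delta w\|_{\tau_j}\to0$, and in the same way $\|w_j-w\|_{\tau_j}\to0$. Two trajectories can be treated with the same periods $\tau_j$.

(b) Apply the inputs $v$ and $\delta v$ of the given trajectory and variation, but start at rest. By Lemma~\ref{lem:basic}(b) the state converges to the periodic state. Both states and $v$ stay in a compact set, so the difference between the two sets of Jacobians tends to zero.

The difference of the two variational states therefore solves an exponentially stable linear equation, whose forcing has $\Lt$ norm on the $j$th period tending to zero. It follows that the new variation approaches the given one in $\Lt$ on the $j$th period, and that its state is bounded.

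Now set $v$ and $\delta v$ to zero after $N$ periods. The result has finite energy, and by \eqref{eq:tail} its tail has bounded norm. Its unnormalised Gram matrix is $N$ times that of the given variation, plus $o(N)$.
\end{proof}

\begin{theorem}\label{thm:inertia}
Let $J$ be nonsingular with at most $m$ positive eigenvalues.
\begin{enumerate}
\item[(i)] Fix $\tau<\infty$. If $[\delta w]_\tau\ge0$ for all variations starting at rest with continuous $u$ and $\delta u$, then $[\Delta w]_\tau\ge0$ for any two trajectories starting at rest.
\item[(ii)] Let the system be stabilisable and detectable. If $[\delta w]_\infty\ge0$ for all finite-energy variations, then $[\Delta w]_\infty\ge0$ for any two finite-energy trajectories.
\end{enumerate}
Conversely, for every nonsingular indefinite $J$ with more than $m$ positive eigenvalues, both implications fail for some memoryless system.
\end{theorem}

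\begin{proof}
Part (i) is Lemma~\ref{lem:inv}(A), together with the density of continuous inputs and Lemma~\ref{lem:cont}. For (ii), Lemma~\ref{lem:per}(b) transfers the hypothesis to periodic variations. Lemma~\ref{lem:inv}(B) gives the inequality for differences of periodic trajectories, and Lemma~\ref{lem:per}(a) transfers it to finite-energy trajectories.

For the converse, note that the $m$-dimensional subspaces on which $J$ is positive definite form a nonempty open set. Graphs of linear maps $u\mapsto y$ are dense, so one such subspace is a graph. Let $e_1,\dots,e_m$ be a $J$-orthonormal basis for it. Its $J$-orthogonal complement contains $J$-orthogonal vectors $e_+$ and $e_-$ with $e_\pm^\top Je_\pm=\pm1$.

Put $Z=\operatorname{span}\{e_2,\dots,e_m\}$. Let $\mu$ be the linear functional of $w$ that depends only on $u$, vanishes on $Z$, and has $\mu(e_1)=1$. The vectors
\[
\nu(\theta)=e_1\cos\theta+e_+\sin\theta+e_-
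\]
are $J$-orthogonal to $Z$ and satisfy $\nu(\theta)^\top J\nu(\theta')=\cos(\theta-\theta')-1$. Choose a short interval $[\theta_0,\theta_1]$ on which $\mu(\nu(\theta))\ne0$. Set $d=\nu/\mu(\nu)$ on this interval, and extend $d$ continuously by constants. Consider the surface
\[
\Bigl\{\int_0^td(\theta)\,d\theta+\xi:\ t\in\R,\ \xi\in Z\Bigr\}.
\]
The $u$-component of a point determines first $t=\mu(w)$ and then $\xi$. The surface is thus the graph of a $C^1$ map $y=h(u)$ with bounded derivative and $h(0)=0$.

Its tangent spaces are $\R d(t)+Z$, and $J$ is nonnegative on them. However, $J$ is negative on the chord $\int_{\theta_0}^{\theta_1}d(\theta)\,d\theta$. Apply the inputs at the two ends of this chord on $[0,\tau]$, and zero input afterwards. This violates both conclusions.
\end{proof}

\begin{remark}
If the supply rate is concave in $y$, then $J$ is nonpositive on a subspace of codimension $m$, and so has at most $m$ positive eigenvalues. For square systems Theorem~\ref{thm:inertia} also covers the minimum gain supply rates $|y-\alpha u|^2-\gamma^2|u|^2$, $\gamma>0$, which are strictly convex in $y$.
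\end{remark}

\subsection{The main result}
We return to square systems. The next lemma is the source of convexity.

\begin{lemma}\label{lem:concat}
Let the system be detectable, and let $Q$ be the convex hull of $S'$. Then the segment $[q,p]$ lies in $H'$ for all $q\in Q$ and $p\in H'$. If the system is also stabilisable, then $S'$ is convex.
\end{lemma}

\begin{proof}
Take a finite-energy variation $\delta w_1$ and a variation $\delta w_2$ starting at rest, scaled so that $\|\delta w_1\|=\|\delta w_2\|_\tau=1$. Fix $\eta\in[0,1]$. Apply the inputs $(u_1,\sqrt\eta\,\delta u_1)$ on $[0,s]$, followed by $(u_2,\sqrt{1-\eta}\,\delta u_2)$ delayed by $s$.

As $s\to\infty$, the states $x(s)$ and $\delta x(s)$ tend to zero by Lemma~\ref{lem:basic}(a). By time invariance and Lemma~\ref{lem:cont}, the resulting variation satisfies
\[
\pi(\delta w|_{[0,s+\tau]})\to\eta\,\pi(\delta w_1)+(1-\eta)\,\pi(\delta w_2|_{[0,\tau]}).
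\]
Since $H'$ is closed, the first claim holds for $q\in S'$. Suppose that it holds for $q_1$ and $q_2$, and let $p\in H'$. Then $H'$ contains $[q_1,p']$ for every $p'\in[q_2,p]$, and hence the triangle with vertices $q_1,q_2,p$. The claim therefore holds on all of $Q$.

For the second claim let both variations have finite energy and unit norm, and concatenate the inputs $(v,\delta v)$ instead. The result has finite energy. By \eqref{eq:tail}, the upper limit as $s\to\infty$ of its norm on $[s+\tau,\infty)$ is at most $c(|\delta x_2(\tau)|+\|\delta v_2\|_{[\tau,\infty)})$, which tends to zero as $\tau\to\infty$. Hence $\pi(\delta w)\to\eta\,\pi(\delta w_1)+(1-\eta)\pi(\delta w_2)$.
\end{proof}

Two truncated variations cannot be concatenated in this way, because the first does not end at rest. We get around this with a causality argument.

\begin{lemma}\label{lem:trunc}
Let $|p|\le1$ and $|\zeta|=1$, and suppose that $[p,\zeta]$ does not meet the convex hull of $S'$. Let $(a,b)$ be the coordinates \eqref{eq:rot} attached to $\zeta$. Suppose that, for every $\tau$, each variation on $[0,\tau]$ that starts at rest with continuous $u$ and $\delta u$ can be continued, together with its trajectory, to a finite-energy variation with $\delta a=0$ on $(\tau,\infty)$. Then $p$ is not in the convex hull of $H$.
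\end{lemma}

\begin{proof}
Choose an affine function $\ell$ that is positive on $S'$ and negative on $[p,\zeta]$. Since $\ell(\zeta)<0$, the form \eqref{eq:affine} is negative when $a=0$ and $b\neq0$. After scaling $\ell$ and completing the square,
\[
\ell(\pi(w))\|w\|^2=\rho^2\|a\|^2-\|b-\beta a\|^2
\]
for some $\rho>0$ and $\beta\in\R$. This form is nonnegative on the continued variation, so
\[
\|\delta b-\beta\,\delta a\|_\tau\le\|\delta b-\beta\,\delta a\|\le\rho\|\delta a\|=\rho\|\delta a\|_\tau .
\]
By Theorem~\ref{thm:inertia}(i), $\ell\ge0$ on $H$. On the other hand $\ell(p)<0$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a square system \eqref{eq:sys}.
\begin{enumerate}
\item[(i)] If it is detectable, then
\[
\cl\hsrg(\T)=\cl\bigcup_u\hsrg(\T'_u),
\]
and this set is hyperbolically convex.
\item[(ii)] If it is stabilisable and detectable, then
\[
\cl\srg(\T)=\cl\bigcup_{u,\T u\in\Lt}\srg(\T'_u),
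\]
and this set is hyperbolically convex.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Taking limits of difference quotients gives $H'\subseteq H$. It remains to show that a point $p$ of the disc outside $H'$ is outside the convex hull of $H$.

Fix $q\in S'$, and let $\zeta$ be the point where the ray from $q$ through $p$ leaves the disc. If some $p'\in[p,\zeta]$ were in $H'$, Lemma~\ref{lem:concat} would give $p\in[q,p']\subseteq H'$. Thus $[p,\zeta]$ misses $H'$, and in particular it misses $Q\subseteq H'$. We now verify the continuation property in Lemma~\ref{lem:trunc}.

Since $H'$ is compact and does not contain $\zeta$, \eqref{eq:support} gives $\rho_0>0$ such that
\begin{equation}\label{eq:rho0}
\|\delta b\|_\tau\le\rho_0\|\delta a\|_\tau
\end{equation}
for all $\tau$ and all variations starting at rest. Apply Lemma~\ref{lem:inv}(A) to the form $\rho_0^2|a|^2-|b|^2$. For every $\tau$, the map $u\mapsto a$ is a bijection of $C([0,\tau],\R^m)$, and $\|\Delta b\|_\tau\le\rho_0\|\Delta a\|_\tau$. The proof of that lemma also shows that $\delta a=E\delta u+F\delta x$ with $E$ invertible.

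Take a variation on $[0,\tau]$ as in Lemma~\ref{lem:trunc}, and extend the signal $a$ of its trajectory to a continuous signal of compact support. By causality and uniqueness, the inverse images of $a$ on longer intervals are consistent with each other. They extend $u$ to $[0,\infty)$. Comparison with the zero trajectory gives $\|b\|\le\rho_0\|a\|$, so the extended trajectory has finite energy.

Continue the variation by setting $\delta u=-E^{-1}F\delta x$ after time $\tau$. Then $\delta a=0$ there, and $\delta b\in\Lt$ by \eqref{eq:rho0}. Lemma~\ref{lem:trunc} now applies. The convex hull of $H$ is therefore contained in $H'\subseteq H$, which proves (i).

(ii) Take a finite-energy variation. The difference quotients generated by the inputs $v+\varepsilon\,\delta v$ and $v$ converge to it on bounded intervals, and \eqref{eq:tail} controls their tails as in Lemma~\ref{lem:per}(a). Hence $S'\subseteq S$.

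The set $S'$ is convex by Lemma~\ref{lem:concat}. If a point $p$ of the disc is not in $S'$, choose an affine function $\ell$ that is positive on $S'$ and negative at $p$. By \eqref{eq:affine} and Theorem~\ref{thm:inertia}(ii), $\ell\ge0$ on $S$. Thus $p\notin S$.
\end{proof}

The gain-based construction of \cite{NP} now carries over. Write $\overline\sigma$ and $\underline\sigma$ for the supremum and infimum of $\|\delta y\|/\|\delta u\|$ over the nonzero input-output pairs in $\Lt$ of a linear operator.

\begin{corollary}\label{cor:ann}
For a square, stabilisable and detectable system,
\[
\cl\srg(\T)=\bigcap_{\alpha\in\R}\{z:\ r_\alpha\le|z-\alpha|\le R_\alpha\},
\]
where $|\infty-\alpha|=\infty$ and
\[
r_\alpha=\inf_{u,\T u\in\Lt}\underline\sigma(\T'_u-\alpha\mathbf I),\qquad R_\alpha=\sup_{u,\T u\in\Lt}\overline\sigma(\T'_u-\alpha\mathbf I).
\]
These radii equal the minimum and maximum incremental gains of $\T-\alpha\mathbf I$. For a square detectable system the same statements hold for the hard SRG, with the gains taken over all inputs and all intervals $[0,\tau]$.
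\end{corollary}

\begin{proof}
A closed hyperbolically convex set is the intersection, over real $\alpha$, of the smallest annuli with centre $\alpha$ that contain it \cite[Lemma~1]{NP}. Combine this with Theorem~\ref{thm:main} and the identity $|z(w)-\alpha|=\|y-\alpha u\|/\|u\|$.
\end{proof}

\section{Computation of SRGs for nonlinear dynamical systems}\label{sec:comp}

Corollary~\ref{cor:ann} reduces the construction of the SRG to gains of linear time-varying systems. This section describes how to approach these gains from both sides. Periodic trajectories give inner approximations of the SRG that converge to it, and matrix inequalities give outer bounds. For a class of Lur'e systems we bound the error of the inner approximations in advance.

\subsection{Operators defined on $\Lt$}
For a periodic trajectory $o$, let $T_o(i\omega)$ be the relation between $\delta u$ and $\delta y$ over one period that is defined by the variations of frequency $\omega$. This is the frequency response of the periodic linearisation \cite{WH}. It is a bounded operator whenever $e^{i\omega\tau}$ is not a Floquet multiplier. In all cases its SRG consists of the points $z(\delta w)$, and a pair with $\delta u=0\ne\delta y$ is assigned infinite gain.

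\begin{theorem}\label{thm:freq}
For a square, stabilisable and detectable system,
\[
\cl\srg(\T)=\cl\bigcup_o\bigcup_{\omega\in\R}\srg(T_o(i\omega)),
\]
where $o$ ranges over the periodic trajectories. In particular
\[
r_\alpha=\inf_{o,\,\omega}\underline\sigma\bigl(T_o(i\omega)-\alpha I\bigr),\qquad R_\alpha=\sup_{o,\,\omega}\overline\sigma\bigl(T_o(i\omega)-\alpha I\bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:per}(a), every point of $S'$ is a limit of points $\pi(\delta w)$ of periodic variations. Conversely, by Lemma~\ref{lem:per}(b), the point of any variation of frequency $\omega$ is a limit of points of complex finite-energy variations. Each of these is a convex combination of the points of its nonzero real and imaginary parts, and so lies in the convex set $S'$. Finally $S'=S$ by Theorem~\ref{thm:main}(ii).
\end{proof}

For an LTI system $T_o(i\omega)$ is block diagonal in the Fourier basis, and these are the formulas of \cite[Theorem~3]{NP}. In general, compactness shows that finitely many trajectories and frequencies approximate the SRG to any prescribed chordal accuracy. Theorem~\ref{thm:freq} does not say how many are needed.

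\subsection{Operators acting on truncations of $\Lt$}
Let $\T'_0$ be the LTI system obtained by linearising at the origin. Its hard SRG can be computed from its transfer function on the right half-plane \cite[Theorem~4]{NP}. The next result shows that this is the only additional information needed to pass from the soft to the hard SRG. For scalar LTI systems the passage is made by adding the regions singled out by the Nyquist criterion \cite{KBTD}; see also \cite{BKAD} on the equivalence of soft and hard bounds.

\begin{theorem}\label{thm:hard}
For a square, stabilisable and detectable system,
\[
\cl\hsrg(\T)=\cl\srg(\T)\cup\cl\hsrg(\T'_0).
\]
\end{theorem}

\begin{proof}
Put $H_0=\cl\fbk(\hsrg(\T'_0))$. Letting $\tau\to\infty$ gives $S\subseteq H$, and $H_0\subseteq H'=H$. Both $S=S'$ and $H_0$ are convex, by Theorem~\ref{thm:main} applied to $\T$ and $\T'_0$. They share a point $q$, given by a compactly supported variation along the zero trajectory.

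Let $p\notin S\cup H_0$, and let the ray from $q$ through $p$ leave the disc at $\zeta$. By convexity, $[p,\zeta]$ misses both $S$ and $H_0$. It suffices to verify the continuation property in Lemma~\ref{lem:trunc}.

Write $\delta a=E\delta u+F\delta x$. Since $\zeta\notin S'$, finite-energy variations satisfy $\|\delta w\|\le c\|\delta a\|$. Apply this to the pulses $\delta v=\chi_je$ from Lemma~\ref{lem:inv}, for which $\|\delta x\|\to0$ by \eqref{eq:iss}. It follows that $|E^{-1}|\le c$ along every finite-energy trajectory with continuous input.

Use the subscript $0$ for values at the origin, and put $A^\times=A_0-B_0E_0^{-1}F_0$. Variations along the zero trajectory satisfy
\[
\delta\dot x=A^\times\delta x+B_0E_0^{-1}\delta a .
\]
Since $\zeta\notin H_0$, those starting at rest have $\|\delta w\|_\tau\le c\|\delta a\|_\tau$ for all $\tau$. Detectability then gives $\|\delta x\|_\tau\le c\|\delta a\|_\tau$, so the controllable modes of $A^\times$ are stable. Its uncontrollable modes are those of $(A_0,B_0)$, which are stable because $A_0+B_0k'(0)$ is Hurwitz. Hence $A^\times$ is Hurwitz.

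Now take a variation on $[0,\tau]$ as in Lemma~\ref{lem:trunc}. Continue its trajectory by extending $v$ to a continuous signal of compact support. Then $(x,u)\to0$, so $A-BE^{-1}F\to A^\times$. Continue the variation with $\delta u=-E^{-1}F\delta x$. Its state solves a linear equation whose matrix converges to a Hurwitz matrix, and therefore decays exponentially. This is the required continuation.
\end{proof}

\subsection{Matrix inequalities}
In \cite[Theorem~5]{NP} the same matrix inequality gives the hard or the soft gain, according to whether its solution is required to be positive semidefinite. The sufficient half of that statement has the following nonlinear version. Here $A,B,C,D$ are functions of $(x,u)$.

\begin{theorem}\label{thm:lmi}
Let $J$ be nonsingular with at most $m$ positive eigenvalues. Let $P(x)$ be symmetric and $C^1$, put $\dot P=\sum_if_i(x,u)\,\partial P/\partial x_i$, and suppose that for all $(x,u)$
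\begin{equation}\label{eq:lmi}
\begin{bmatrix}\dot P+A^\top P+PA&PB\\B^\top P&0\end{bmatrix}\preceq\begin{bmatrix}0&I\\C&D\end{bmatrix}^\top J\begin{bmatrix}0&I\\C&D\end{bmatrix}.
\end{equation}
\begin{enumerate}
\item[(i)] If $P\succeq0$, then any two trajectories satisfy
\[
V(x_1(\tau),x_2(\tau))-V(x_1(0),x_2(0))\le[\Delta w]_\tau\quad\text{for all }\tau<\infty,
\]
where $V(x_1,x_2)$ is the infimum of $\int_0^1\xi'^\top P(\xi)\xi'\,d\sigma$ over $C^1$ paths $\xi$ from $x_1$ to $x_2$.
\item[(ii)] If the system is stabilisable and detectable, then $[\Delta w]_\infty\ge0$ for any two finite-energy trajectories, with no sign condition on $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:lmi} says that
\begin{equation}\label{eq:diss}
\frac{d}{dt}\,\delta x^\top P(x)\delta x\le\delta w^\top J\delta w=|\delta a|^2-|\delta b|^2 .
\end{equation}
For (ii), integrate over $[0,\infty)$ and use Lemma~\ref{lem:basic}(a) and Theorem~\ref{thm:inertia}(ii).

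For (i), setting $\delta x=0$ gives $|\delta b|\le|\delta a|$, and hence $|\delta u|\le c\,|(\partial a/\partial u)\delta u|$ at every $(x,u)$. So $a$ has $m$ components, and by the Hadamard--L\'evy theorem $u\mapsto a$ is a diffeomorphism of $\R^m$ for each $x$. Its inverse $u=\psi(x,a)$ is $C^1$ with bounded derivative, so we may take $a$ as the input.

The usual path integration argument \cite{VKHT} now applies. Join the initial states by a $C^1$ path and the signals $a_1,a_2$ by a segment, and integrate \eqref{eq:diss} over time and along the resulting path of trajectories. The energy of the path of states increases by at most
\[
\|\Delta a\|_\tau^2-\int_0^1\|\delta b_\sigma\|_\tau^2\,d\sigma\le\|\Delta a\|_\tau^2-\|\Delta b\|_\tau^2=[\Delta w]_\tau .
\]
Take the infimum over the initial path.
\end{proof}

The choices $w^\top Jw=\pm(\gamma^2|u|^2-|y-\alpha u|^2)$ bound the outer and the inner radius in Corollary~\ref{cor:ann}. Part (i) bounds the hard SRG and part (ii) the soft SRG. We do not claim that \eqref{eq:lmi} is necessary.

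\subsection{Lur'e systems}
Consider a square system with constant matrices,
\begin{equation}\label{eq:lure}
\dot x=Ax+Bu+M\varphi(Nx),\qquad y=Cx+Du+L\varphi(Nx),
\end{equation}
where $\varphi$ is $C^1$ with bounded derivative and $\varphi(0)=0$. Let $\K$ be the closure of the range of the Jacobian $\varphi'$. For a measurable $\kappa:[0,\infty)\to\K$, let $\T_\kappa$ be the linear system obtained by replacing $\varphi(Nx)$ with $\kappa(t)Nx$.

When the convex hull of $\K$ is a polytope, as it is for scalar or diagonal nonlinearities, its vertices belong to $\K$. For an integer $j\ge1$, let $\mathcal W_j$ be the finite set of vertex-valued signals $\kappa$ that have period $j^2$ and switch only at multiples of $1/j$. Let $S_j$ be the closed convex hull of the points $\pi(\delta w)$, taken over the solutions of period $j^2$ of the systems $\T_\kappa$, $\kappa\in\mathcal W_j$.

\begin{theorem}\label{thm:lure}
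Suppose that \eqref{eq:lure} is detectable and that $N(sI-A)^{-1}B$ has full row rank as a rational matrix. Suppose also that, for some matrix $K$, the systems $\dot\xi=(A+BK+M\kappa(t)N)\xi$ are exponentially stable uniformly in $\kappa$.
\begin{enumerate}
\item[(i)] The closed SRGs depend on $\varphi$ only through $\K$:
\[
\cl\srg(\T)=\cl\bigcup_\kappa\srg(\T_\kappa),\qquad\cl\hsrg(\T)=\cl\bigcup_\kappa\hsrg(\T_\kappa).
\]
\item[(ii)] If $L=0$ and the convex hull of $\K$ is a polytope, then $S_j\subseteq S$, and every point of $S$ is within $c/j$ of $S_j$. The constant depends only on the matrices, the polytope, and the constants in the stability and detectability assumptions.
\end{enumerate}
\end{theorem}

\begin{proof}
The system is stabilisable with $k(x)=Kx$, and \eqref{eq:iss} and \eqref{eq:tail} hold for every $\T_\kappa$.

(i) Each linearisation is one of the $\T_\kappa$, so Theorem~\ref{thm:main} gives the inclusions from left to right. For the converse we show that, on any interval $[0,\tau]$, every $\kappa$ is a limit in measure of signals $\varphi'(Nx)$ along trajectories starting at rest.

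Choose a finite-valued signal $g$ with $\varphi'(g)$ uniformly close to $\kappa$. The LTI operator with transfer function $N(sI-A)^{-1}B$ has dense range on $[0,\tau]$, because a rational right inverse can be applied to any smooth signal that vanishes near zero. Hence there are inputs $u_l$ for which the solutions of
\[
\dot{\tilde x}_l=A\tilde x_l+Bu_l+M\varphi(g),\qquad\tilde x_l(0)=0,
\]
satisfy $\|N\tilde x_l-g\|_\tau\to0$. These signals solve \eqref{eq:lure} up to a residual that tends to zero. By Gronwall's inequality the true states also satisfy $\|Nx_l-g\|_\tau\to0$, so $\varphi'(Nx_l)\to\varphi'(g)$ in measure.

As in Lemma~\ref{lem:cont}, every solution of $\T_\kappa$ on $[0,\tau]$ is therefore a limit of variations. This proves the identity for the hard SRG, and shows that $\T_\kappa$ satisfies \eqref{eq:det}. A finite-energy solution of $\T_\kappa$ consequently has $\delta v\in\Lt$. Continue the approximating trajectories with $v=0$, keep the same $\delta v$, and bound the tails by \eqref{eq:tail}. Letting $\tau\to\infty$ proves the identity for the soft SRG.

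(ii) As in Lemma~\ref{lem:per}(b), a periodic solution of a periodic $\T_\kappa$ gives a point of $\cl\srg(\T_\kappa)$. Part (i) and convexity give $S_j\subseteq S$.

Now take a nonzero finite-energy solution of some $\T_\kappa$, and extend it by zero to negative times. Put $\tau=j^2$. By averaging over $s\in[0,\tau)$, we can choose times $t_l=s+l\tau$ with
\[
\sum_l|\delta x(t_l)|^2\le\|\delta x\|^2/j^2 .
\]

On the window $I_l=[t_l,t_{l+1}]$, write $\kappa$ as a measurable convex combination of the vertices. Define the deficit of a vertex as the integral of its weight minus the time for which it has been used. On each successive step of length $1/j$, use a vertex of largest deficit. The deficits sum to zero and never fall below $-1/j$. This produces a translate $\tilde\kappa$ of an element of $\mathcal W_j$ such that $R(t)=\int_{t_l}^t(\kappa-\tilde\kappa)\,dr$ satisfies $|R|\le c/j$.

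Put $\tilde A=A+BK+M\tilde\kappa N$ and $e=\delta x-MRN\delta x$. Then
\[
\dot e=\tilde Ae+B\delta v+r,\qquad r=\tilde AMRN\delta x-MRN\delta\dot x,
\]
and $|r|\le(c/j)(|\delta x|+|\delta v|)$. Let $\delta\tilde x$ solve $\delta\dot{\tilde x}=\tilde A\delta\tilde x+B\delta v$ on $I_l$ with periodic boundary conditions. The difference $d=e-\delta\tilde x$ satisfies
\[
\dot d=\tilde Ad+r,\qquad d(t_{l+1})-d(t_l)=e(t_{l+1})-e(t_l).
\]
If $\Phi$ is the monodromy matrix of $\tilde A$, uniform stability gives $|(I-\Phi)^{-1}|\le c$. Hence
\[
\|d\|_{I_l}\le c\,\bigl(\|r\|_{I_l}+|\delta x(t_l)|+|\delta x(t_{l+1})|\bigr).
\]

Since $L=0$, the signal $\delta w$ is a constant matrix times $(\delta x,\delta v)$. Let $\delta\tilde w$ be the same matrix times $(\delta\tilde x,\delta v)$. Summing squares over the windows and using \eqref{eq:det},
\[
\|\delta w-\delta\tilde w\|_\R\le(c/j)(\|\delta x\|+\|\delta v\|)\le(c/j)\|\delta w\| .
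\]
We may assume $c/j<1$, since otherwise the claim is trivial after doubling $c$. Then $\delta\tilde w\neq0$, and $\pi(\delta\tilde w)$ is a weighted average of the points of the individual windows. It therefore lies in $S_j$, and it is within $4c/j$ of $\pi(\delta w)$.
\end{proof}

By Theorem~\ref{thm:hard}, $S_j\cup H_0$ approximates $H$ with the same error. Each $S_j$ is the convex hull of the Beltrami-Klein images of finitely many linear SRGs. Their number grows exponentially with $j^3$, so the construction is certified but not efficient.

\section{Examples}\label{sec:ex}

\subsection{An exact nonlinear SRG}
Consider a first-order lag followed by a smooth saturation,
\[
\dot x=-x+u,\qquad y=\tanh x .
\]
Theorem~\ref{thm:lure}(i) applies with $\K=[0,1]$, $\delta u=\delta\dot x+\delta x$ and $\delta y=\kappa\,\delta x$. We show that the closed soft and hard SRGs both equal the filled cardioid
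\[
\{re^{i\phi}:\ 0\le r\le\cos^2(\phi/2)\}.
\]
This is the outer bound given by the product rule for SRGs \cite{RHY,CFS}, so here that rule loses nothing.

On any horizon, variations starting at rest satisfy $\langle\delta u,\delta x\rangle\ge\|\delta x\|^2$ and $\langle\delta x,\delta y\rangle\ge\|\delta y\|^2$. With $\theta_1=\angle(\delta u,\delta x)$ and $\theta_2=\angle(\delta x,\delta y)$, this gives
\[
\frac{\|\delta y\|}{\|\delta u\|}\le\cos\theta_1\cos\theta_2\le\cos^2\frac{\theta_1+\theta_2}2\le\cos^2\frac{\angle(\delta u,\delta y)}2 .
\]

Conversely, fix an acute angle $\theta$. Let $\delta x>0$ be periodic, growing exponentially at rate $1$ while $\kappa=0$ and decaying at rate $\tan^2\theta$ while $\kappa=1$. Since $\int\delta x\,\delta\dot x\,dt=0$, we can scale it so that its energies in the two phases are $\sin^2\theta$ and $\cos^2\theta$. Then
\[
\|\delta u\|^2=\frac1{\cos^2\theta},\qquad\|\delta y\|^2=\cos^2\theta,\qquad\langle\delta u,\delta y\rangle=\cos2\theta ,
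\]
so $z(\delta w)=\cos^2\theta\,e^{\pm2i\theta}$. These points trace the cardioid. Constant signals give the segment $[0,1]$, and hyperbolic convexity fills the region between the two.

The linearisations at equilibria are $\kappa/(s+1)$, and their SRGs lie in the disc with diameter $[0,1]$. Thus the periodic trajectories in Theorem~\ref{thm:freq} cannot be replaced by equilibria, even after taking the hyperbolic convex hull.

\subsection{Operators that are not determined by their linearisations}\label{sec:limits}
On square summable sequences, consider the causal, smooth and Lipschitz operator
\[
(u_0,u_1,u_2,\dots)\mapsto(\cos u_0-1,\ \sin u_0,\ u_1,\ u_2,\dots).
\]
Every linearisation is an isometry, so all their soft SRGs lie on the unit circle, which is hyperbolically convex. The operator is not injective, so its own soft SRG contains zero. The soft SRG of a general smooth operator is therefore not determined by those of its linearisations in the manner of Theorem~\ref{thm:main}(ii). Time invariance, which supplies the periodic trajectories, is what this example lacks.

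Continuity of the derivative also matters. The slopes of $y=|u|$ are $\pm1$ wherever they exist, and again give only the unit circle, while the SRG contains zero.

\section{Conclusions}
For square, time-invariant state-space models with continuous and bounded Jacobians, the closed SRG is the closure of the union of the SRGs of the linearisations, and is an intersection of annuli. This requires detectability for the hard SRG, and stabilisability as well for the soft SRG. Under both assumptions the soft SRG is given by frequency responses along periodic trajectories, and the hard SRG adds only the hard SRG of the linearisation at the origin. These results rest on an inertia condition, which decides exactly when a nonsingular indefinite quadratic supply rate passes from differential to incremental dissipativity. We have given an a priori error bound only for a class of Lur'e systems, and efficient certified algorithms for more general models remain to be found.

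\end{document}
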